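# Distributed Robust Optimization with Recourse: Which Uncertainty Sets Allow Local Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** We study splittable multipath rate control in which failure events, each destroying a set of links, are coupled by an arbitrary finite uncertainty set. Contingency plans are computed in advance with global knowledge, and after a failure the users exchange $r$ rounds of reliable messages. The loss is the factor by which all rates must be scaled down, in the worst network, relative to centralized rerouting. We classify all classes of uncertainty sets by one parameter, their rank $q$, which is the optimal length of a scenario-generation procedure. If $q=0$, there is no loss. If $q$ is positive and bounded, the loss is $1+\Theta(1/r)$ as $r\to\infty$. If $q$ is unbounded, the loss is unbounded for every $r$. For rank at most $q$, a bounded loss can be guaranteed exactly when $r\ge 2^q-2$. It is then at most $(r+2)/(r+3-2^q)$, which is optimal whenever $2^q-1$ divides $r+2$. For the D-norm sets, where any $\Gamma$ events may occur, the worst-case loss is exactly $((r+2)/(r+1))^\Gamma$. When each event destroys a single link, it is $(\Gamma+1)^{\Theta(1/r)}$ for $r\ge1$.

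## 1 Introduction

A communication network must tolerate failures, and it must react to them without a central controller. Yang, Huang, Wu, Wang and Chiang [1] proposed to study these two requirements together. They asked which uncertainty sets leave an optimization problem solvable in a distributed way, and how performance, robustness and message passing trade against each other. Their results concern row-wise uncertainty, with multipath rate control under the D-norm of [2] as the main example. Uncertainty that is coupled across constraints was left open.

Coupling has no effect on a static robust problem, since each constraint only sees its own projection of the uncertainty set. It matters once decisions can be adjusted after the uncertainty is revealed [3,4]. In a network, the adjustment is the rerouting of traffic. A rate vector may admit a rerouting in every scenario and still be unusable, because users who see different parts of the failure choose incompatible reroutings. This leads to the question of this paper: *for which uncertainty sets can local rerouting match centralized rerouting on every network, and how far must the messages travel?*

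Several lines of work are close to this question. The schemes of [5,6,7] compute protection in advance and react to failures by simple rules, and [8] designs robust control policies with local information exchange. The value of local information in linear programming was first studied in [9]. For packing and covering programs on $n$ nodes, $r$ rounds give the ratio $n^{O(1/r)}$ [10]; see [11] for recent progress on iterative solvers. The guarantees in [9,10,11] depend on the size or the degrees of the instance. Repair times that depend only on the number of faults were obtained for discrete problems in [12], and local algorithms with preprocessing were proposed in [13]. We know of no earlier characterization of the uncertainty sets that allow local recourse, and no earlier exact tradeoff.

We give both, in the following model. Flows are splittable, an event may destroy several links, advance computation is unrestricted, and control messages are reliable. Let $\alpha_r$ be the factor by which all rates must be reduced, in the worst network, if only $r$ rounds are allowed after the failure.

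1. *Characterization.* For any class of uncertainty sets, either $\alpha_r=1$ for all $r$, or $\alpha_r=1+\Theta(1/r)$ as $r\to\infty$, or $\alpha_r=\infty$ for all $r$. The three cases correspond to zero, bounded positive, and unbounded rank (Theorem 5). The rank counts the iterations of a combinatorial analogue of the cutting-plane method. Thus, if some number of rounds gives any finite guarantee, more rounds give near-optimality.
2. *An optimal algorithm.* For rank $q$ and $r\ge2^q-2$, one algorithm achieves $(r+2)/(r+3-2^q)$ on every network (Theorem 2). The threshold $2^q-2$ is exact, and the factor is exact whenever $2^q-1$ divides $r+2$ (Theorem 3).
3. *The three-way tradeoff.* If any $\Gamma$ out of arbitrarily many events may occur, then $\alpha_r=((r+2)/(r+1))^\Gamma$ (Theorem 6). For single-link events and $r\ge1$, the factor is $(\Gamma+1)^{\Theta(1/r)}$ (Theorem 7).

The characterization parallels the equivalence of private and online learning [14,15], and the rank is a one-sided relative of the mistake bounds in [16,17]. The parameters differ: the family of all subsets of $n$ events has Littlestone dimension $n$ and rank zero. Ideas taken from that literature are credited where they are used.

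Section 2 sets up the model and proves the characterization. Section 3 derives the tradeoffs for D-norm uncertainty, and Section 4 concludes.

## 2 General Framework

### 2.1 Optimization Models

Let $E$ be a finite set of *events*. An *uncertainty set* $\mathcal U$ is a nonempty family of subsets of $E$, called *scenarios*, that is closed under taking subsets. We write $F+e$ for $F\cup\{e\}$.

A *network* has finitely many links $l$, with capacities $c_l$, and finitely many users $s$. Each user has a nonempty finite set $T_s$ of candidate paths. As in [1], a path is specified by its nonempty set of links. Each event destroys a prescribed set of links. A *routing* of a rate vector $\boldsymbol x\succeq\boldsymbol 0$ in scenario $F$ is a vector $\boldsymbol y\succeq\boldsymbol 0$ such that

$$
\begin{aligned}
&\sum_{t\in T_s}y_{st}=x_s\quad\forall s,\qquad \sum_s\ \sum_{t\in T_s:\,l\in t}y_{st}\le c_l\quad\forall l,\\
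&y_{st}=0\quad\text{if an event of $F$ destroys a link of $t$.}
\end{aligned}\tag{1}
$$

The vector $\boldsymbol x$ is *survivable* if it has a routing in every $F\in\mathcal U$. The centralized robust problem maximizes a utility $\sum_s f_s(x_s)$ over survivable vectors.

Two users are *adjacent* if their candidate paths share a link. Let $E_s$ be the set of events that destroy a link on a candidate path of $s$. Let $d_s(e)$ be the distance from $s$ to the nearest user $s'$ with $e\in E_{s'}$, or $\infty$ if there is none.

In scenario $F$, user $s$ observes $F\cap E_s$. In each round, adjacent users exchange messages over control channels that do not fail. After $r$ rounds, $s$ can therefore know exactly its *view*

$$\{e\in F:\ d_s(e)\le r\}.$$

We call $\boldsymbol x$ *$r$-survivable* if it has routings $\boldsymbol y^F$, $F\in\mathcal U$, in which the flows $\boldsymbol y^F_s$ of each user depend on $F$ only through its view. The network, $\mathcal U$ and $\boldsymbol x$ are known to all in advance. Randomizing over such routings adds nothing, since they can be averaged.

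Define $\alpha_r(\mathcal U)$ as the infimum of all $\alpha\ge1$ such that, in every network with event set $E$,

$$\boldsymbol x\text{ is survivable}\ \Longrightarrow\ \boldsymbol x/\alpha\text{ is $r$-survivable}.\tag{2}$$

For a class $\mathfrak U$ of uncertainty sets, put $\alpha_r(\mathfrak U)=\sup_{\mathcal U\in\mathfrak U}\alpha_r(\mathcal U)$. An upper bound on $\alpha_r$ applies to all utilities at once. For logarithmic utilities, it limits the loss to $\ln\alpha_r$ per user.

### 2.2 Reduction to the Mixing of Contingency Plans

A *skeleton* consists of a finite set of users, a set $E_s\subseteq E$ for each user, and a family of nonempty sets of users, called *junctions*, that covers all users. Users in a common junction are adjacent, and views are defined as before. The skeleton of a network has one junction for each link in use, consisting of that link's users.

A scenario $P$ whose precomputed routing is being used is called a *plan*. An *$r$-round rule* assigns to each user $s$ and each $F\in\mathcal U$ a probability distribution $\lambda_s^F$ on $\mathcal U$. This distribution must depend on $F$ only through the view of $s$, and must be supported on plans $P\supseteq F\cap E_s$. The rule has *overlap* at most $\alpha$ if

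$$\sum_{P\in\mathcal U}\ \max_{s\in J}\lambda_s^F(P)\le\alpha\qquad\text{for every junction $J$ and every $F\in\mathcal U$}.\tag{3}$$

The logarithm of this sum is known as maximal leakage [18]. For two distributions, the sum of pointwise maxima is one plus their total variation distance. Hence (3) implies

$$\mathrm{TV}(\lambda_s^F,\lambda_{s'}^F)\le\alpha-1\qquad\text{for adjacent }s,s'.\tag{4}$$

**Proposition 1**

*(a) If the skeleton of a network has an $r$-round rule of overlap at most $\alpha$, then (2) holds in that network.*

*(b) For every skeleton there is a network such that, if (2) holds in it, the skeleton has an $r$-round rule of overlap at most $\alpha$.*

*(c) Suppose that $r=0$, or that for each $e$ the users with $e\in E_s$ lie in one junction. Then the network in (b) can be chosen so that each event destroys at most one link.*

*Proof* (a) Fix a routing $\bar{\boldsymbol y}^P$ of $\boldsymbol x$ for every $P\in\mathcal U$, and set

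$$\boldsymbol y_s^F=\frac1\alpha\sum_P\lambda_s^F(P)\,\bar{\boldsymbol y}_s^P.\tag{5}$$

These flows depend only on the view of $s$ and sum to $x_s/\alpha$. They avoid destroyed links, since every plan used contains $F\cap E_s$. If $J$ is the set of users of link $l$, the load of $l$ is at most $\alpha^{-1}\sum_P\max_{s\in J}\lambda_s^F(P)\,c_l\le c_l$.

(b) Give user $s$ one path $t(s,P)$ for each $P\in\mathcal U$. Create two kinds of links, all of capacity one.

- For each junction $J$ and each map $\sigma:\mathcal U\to J$, there is a link that never fails. It lies on $t(s,P)$ exactly when $\sigma(P)=s$.
- For each $s$ and each $e\in E_s$, there is a link destroyed by $e$ alone. It lies on the paths $t(s,P)$ with $e\notin P$.

The all-ones vector is survivable, since in scenario $F$ each user can take $t(s,F)$. Given $r$-round routings of $\boldsymbol 1/\alpha$, let $\lambda_s^F(P)$ be $\alpha$ times the flow on $t(s,P)$. The links of the second kind force $P\supseteq F\cap E_s$ on the support. For given $J$ and $F$, let $\sigma(P)$ maximize $\lambda_s^F(P)$ over $s\in J$. The capacity constraint of the corresponding link is (3). A user sees no more in this network than in the skeleton, so $\lambda$ is an $r$-round rule.

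(c) Merge the links destroyed by each event into one link, with capacity equal to the number of users. Under either hypothesis, a user still sees no more than in the skeleton. ∎

One skeleton is the hardest of all. The *grid* has a user for every $d\in\{0,\dots,r+1\}^E$, with $E_d=\{e:d(e)=0\}$. Its junctions are the unit cubes $b+\{0,1\}^E$ with $b\in\{0,\dots,r\}^E$. The view of user $d$ is $\{e\in F:d(e)\le r\}$.

**Theorem 1** *$\alpha_r(\mathcal U)$ equals the minimum overlap of an $r$-round rule on the grid.*

*Proof* The minimum exists by compactness, and Proposition 1(b) shows that it is at most $\alpha_r(\mathcal U)$. Conversely, in any network, let user $s$ follow the grid user $\min(d_s(\cdot),r+1)$. The two have the same view and the same set $E_s$. The users of a link are pairwise adjacent, so their images lie in a unit cube. Now apply Proposition 1(a). ∎

**Comment 1** *Part (a) remains valid if each link constraint also contains a convex, positively homogeneous, nondecreasing protection function of its users' loads. Indeed, the vector of these loads is dominated by $\alpha^{-1}\sum_P\max_{s\in J}\lambda_s^F(P)\,\boldsymbol z^P$, where $\boldsymbol z^P$ is the load vector of plan $P$. All upper bounds below therefore allow such row-wise protection in addition to the coupled uncertainty.*

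### 2.3 Rank of an Uncertainty Set

Consider the following scenario-generation procedure. A planner holds the set $F$ of events reported so far and proposes a plan $P\supseteq F$. An adversary reports an event outside $P$ that can occur together with $F$, and this event is added to $F$. The procedure ends when no such event exists. Under optimal play, the number of remaining reports is

$$q(F)=\min_{P\in\mathcal U,\ P\supseteq F}\ \ \max_{e\notin P,\ F+e\in\mathcal U}\big(1+q(F+e)\big),\tag{6}$$

where an empty maximum is zero. We call $q(F)$ the *rank* of $F$, and $q(\mathcal U)=q(\emptyset)$ the rank of $\mathcal U$. The rank of a class is the supremum of the ranks of its members.

Three examples show what the rank measures.

- The rank is zero exactly when $\mathcal U$ has a single maximal scenario.
- If the events form disjoint groups and a scenario meets at most $\Gamma$ groups, the rank is at most $\Gamma$, whatever the sizes of the groups.
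- If the scenarios are the subsets of $k$ consecutive events among $2k$ events on a line, the rank is at least $\lfloor\log_2(k+1)\rfloor$. Of $N$ remaining positions of the interval, the adversary can always keep $\lfloor N/2\rfloor$.

For $F\in\mathcal U$, define

$$C(F)=\{e\in E:\ F+e\in\mathcal U,\ q(F+e)=q(F)\}.$$

**Lemma 1** *Let $F\subseteq F'$ be scenarios.*

*(a) $q(F')\le q(F)$.*

*(b) $F\subseteq C(F)\in\mathcal U$.*

*(c) If $q(F')=q(F)$, then $F'\subseteq C(F')\subseteq C(F)$. If also $q(C(F))=q(F)$, then $C(F')=C(F)$.*

*Proof* Let $P$ attain the minimum in (6) for $F$.

(a) Use downward induction on $|F|$. If there is an event $e\in F'\setminus P$, then $q(F')\le q(F+e)<q(F)$. Otherwise $P$ may be proposed at $F'$, and every possible report $e$ satisfies $q(F'+e)\le q(F+e)<q(F)$.

(b) Every possible report outside $P$ lowers the rank, so $F\subseteq C(F)\subseteq P$.

(c) If $e\in C(F')$, apply (a) to $F\subseteq F+e\subseteq F'+e$ to get $e\in C(F)$. If $q(C(F))=q(F)$ and $e\in C(F)$, apply (a) to $F'\subseteq F'+e\subseteq C(F)$ to get $e\in C(F')$. ∎

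### 2.4 Distributed Algorithm for Uncertainty Sets of Bounded Rank

Users cannot simply imitate the planner. They learn of events in different orders, and would arrive at different plans. The next lemma gives a choice of plan that is independent of this order and changes only boundedly often as knowledge grows.

**Lemma 2** *Let $\mathcal U$ have rank $q$. There are maps $\pi:\mathcal U\to\mathcal U$ and $\phi:\mathcal U\to\{1,\dots,2^q\}$ such that $\pi(F)\supseteq F$ and, for all scenarios $F\subseteq F'$,*

$$\phi(F')\le\phi(F),\qquad\text{and}\qquad\phi(F')=\phi(F)\ \Longrightarrow\ \pi(F')=\pi(F).\tag{7}$$

*Proof* We define the maps by induction on $k=q(F)$. For $k<q$, call $F$ *settled* if $q(C(F))=k$, and put

$$
(\pi(F),\phi(F))=
\begin{cases}
\big(C(F),\ 2^k\big),&F\text{ settled},\\
\big(\pi(C(F)),\ 2^{k+1}-\phi(C(F))\big),&\text{otherwise}.
\end{cases}\tag{8}
$$

In the second case $C(F)$ has rank below $k$, so its values are already defined. For $k=q$, put $\pi(F)=C(\emptyset)$ and $\phi(F)=2^q$. Induction and Lemma 1 give $\pi(F)\supseteq F$ and $2^k\le\phi(F)<2^{k+1}$. For $k<q$, the value $2^k$ is taken only by settled scenarios.

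We prove (7) by induction on $k=q(F)$. If $q(F')<k$, then $\phi(F')<2^k\le\phi(F)$. If $q(F')=k=q$, both maps agree on $F$ and $F'$. It remains to consider $q(F')=k<q$.

- If $F$ is settled, then $C(F')=C(F)$ by Lemma 1(c). So $F'$ is settled and both maps agree.
- If only $F'$ is settled, then $\phi(F')=2^k<\phi(F)$.
- If neither is settled, then $C(F')\subseteq C(F)$ are scenarios of rank below $k$. By induction, $\phi(C(F))\le\phi(C(F'))$, and equality implies $\pi(C(F))=\pi(C(F'))$. The minus sign in (8) turns this into (7). ∎

Each user now looks for rounds in which $\phi$ does not change. A similar search along nested classes is used for private learning in [19].

**Algorithm 1** *(Local recovery, executed by user $s$)*

1. *Forward the names of all known events for $r$ rounds. Let $F_t$ be the set known after round $t$, for $0\le t\le r$, and let $F_{-1}=\emptyset$.*
2. *Set $\phi_t=\phi(F_t)$ for $-1\le t\le r$, and $\phi_{r+1}=1$.*
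3. *Call $t\in\{-1,\dots,r\}$ quiet if $\phi_t=\phi_{t+1}$.*
4. *Let $\lambda_s^F$ be the distribution of $\pi(F_t)$ for a uniformly chosen quiet $t$. Route according to (5).*

**Theorem 2** *If $\mathcal U$ has rank at most $q$ and $r\ge2^q-2$, then Algorithm 1 gives*

$$\alpha_r(\mathcal U)\le\frac{r+2}{r+3-2^q}.\tag{9}$$

*Proof* The sequence $\phi_{-1},\dots,\phi_{r+1}$ is nonincreasing and lies in $\{1,\dots,2^q\}$. It has $r+2$ steps, so each user has at least $r+3-2^q\ge1$ quiet indices. Every plan used contains $F_0=F\cap E_s$. This is clear for $t\ge0$, and if $t=-1$ is quiet, then $\pi(F_{-1})=\pi(F_0)$ by (7).

Fix a scenario and a junction $J$. Let $G_t$ be the union of the sets $F_t$ over the users of $J$. These users are pairwise adjacent, so each of them satisfies

$$F_t\subseteq G_t\subseteq F_{t+1}\quad(-1\le t<r),\qquad F_r\subseteq G_r.$$

Hence $\phi_t\ge\phi(G_t)\ge\phi_{t+1}$ for $-1\le t\le r$. If $t$ is quiet for a user, (7) gives $\pi(F_t)=\pi(G_t)$. Therefore

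$$\max_{s\in J}\lambda_s^F(P)\le\frac{|\{t\in\{-1,\dots,r\}:\pi(G_t)=P\}|}{r+3-2^q}.$$

Sum over $P$ and apply Proposition 1(a). ∎

### 2.5 Optimality of the Algorithm

The term $2^q$ in (9) is necessary. It is forced by regional failures, in which all events of a scenario lie close together in some graph.

We use a theorem of Erdős and Sachs [20]: for $\Delta\ge3$ and $g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ on at most $4\Delta^{g-1}$ vertices. For $\Delta\ge4$, its bipartite double cover is $\Delta$-regular, has girth at least $g$, and has at most $\Delta^g$ vertices on each side.

Let $H$ be a $\Delta$-regular bipartite graph and let $z\ge0$ be an integer. Subdivide each edge $h$ into segments $(h,0),\dots,(h,z)$, numbered from its left endpoint. Let $H_z$ have these segments as its users. It has one junction for each node of the subdivided graph, consisting of the segments at that node.

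**Lemma 3** *Suppose the users of $H_z$ hold distributions $\lambda_{(h,i)}$ on plans, and that the sum in (3) is at most $\alpha$ at every junction. Let $0\le\mu_h\le\lambda_{(h,0)}$ be measures whose average total mass is at least $1-\gamma$. If, for every plan $P$, the edges with $\mu_h(P)>0$ form a forest, then*

$$\alpha\ge\frac{z+1-\gamma}{z+2/\Delta}.\tag{10}$$

*Proof* Let $\nu_h=\min(\mu_h,\lambda_{(h,z)})$. Applying (4) along each edge shows that the average mass of $\nu_h$ is at least $1-\gamma-z(\alpha-1)$.

The edges of a forest can be assigned distinct endpoints, by rooting each tree and choosing the endpoint farther from the root. So for every $P$,

$$\sum_h\nu_h(P)\le\sum_{v\in V(H)}\max_{h\ni v}\nu_h(P).$$

Sum over $P$. Since $\nu_h$ is dominated by the distributions at both ends of $h$, the right side becomes at most $\alpha|V(H)|$. There are $\Delta|V(H)|/2$ edges, so $1-\gamma-z(\alpha-1)\le2\alpha/\Delta$. This is (10). ∎

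**Theorem 3** *Let $q\ge1$ and $m=2^q-1$. There is a class $\mathfrak R$ of rank at most $q$ such that, for every $r\ge0$,*

$$\alpha_r(\mathfrak R)\ge\frac{z+1}{z},\qquad\text{where } z=\Big\lceil\frac{r+2}{m}\Big\rceil-1$$

*and $1/0=\infty$. In particular, $\alpha_r(\mathfrak R)=\infty$ for $r<2^q-2$. For $r\ge2^q-2$, the class attains (9) whenever $m$ divides $r+2$.*

*Proof* For each $\Delta\ge4$, take a $\Delta$-regular bipartite graph $H$ of girth at least $8m$. The events are its left vertices. The scenarios are the sets of left vertices of diameter at most $2m-2$ in $H$. Let $\mathfrak R$ consist of these uncertainty sets.

*Rank.* By the girth, every ball of radius $2m-2$ is a tree whose distances agree with those of $H$. Every scenario lies in such a ball. A nonempty scenario $F$ has even diameter $2\delta$, with $\delta\le m-1$, and lies within distance $\delta$ of the midpoint $v$ of a diametral path.

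Let the planner propose all left vertices within distance $m-1$ of $v$. A reported event is at distance at least $m$ from $v$, and hence at least $m+\delta$ from one end of the path. The new diameter $2\delta'$ thus satisfies

$$m-\delta'\le(m-\delta)/2.$$

The quantity $m-\delta$ equals $m$ after the first report and is always at least one. So there are at most $1+\lfloor\log_2m\rfloor=q$ reports.

*Loss.* Make $H_z$ a skeleton by attaching each event to the segments at its vertex. Take an $r$-round rule of overlap $\alpha$. For a node $p$ of the subdivided graph, let $F_p$ be the set of events within $r+1$ segments of $p$. Since $r+1<m(z+1)$, any two of these events are at distance less than $2m$ in $H$. That distance is even, so $F_p$ is a scenario.

The set $F_p$ contains every event that a segment at $p$ can see. A segment with endpoints $p$ and $p'$ therefore has the same view in $F_p$ and in $F_{p'}$. Let $\lambda_{(h,i)}$ be its distribution for this view. Applying (3) at each node $p$ with the scenario $F_p$ shows that these distributions have overlap at most $\alpha$ at every junction.

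Take $\mu_h=\lambda_{(h,0)}$. If $\mu_h(P)>0$, the left endpoint of $h$ belongs to $P$. For a fixed $P$, all such edges lie in a ball of radius $2m-1$, and so form a forest. Lemma 3 gives $\alpha\ge(z+1)/(z+2/\Delta)$. Apply Proposition 1(b) and let $\Delta\to\infty$. ∎

### 2.6 Uncertainty Sets of Unbounded Rank

We first show that a large rank yields a growing failure whose next stage no plan can anticipate. The proof distinguishes cases by the size of the minimal impossible sets of events, which play the role of the dual Helly number in [21].

**Lemma 4** *If $n\ge1$ and $q(\mathcal U)\ge n2^n$, there is a random chain of scenarios $X_0\subseteq\dots\subseteq X_n$ such that*

$$\Pr[X_{j+1}\subseteq P\mid X_0,\dots,X_j]\le\tfrac12\qquad\text{for all }P\in\mathcal U\text{ and }j<n.\tag{11}$$

*Proof* Call $W\subseteq E$ an *obstruction* if it is not a scenario but all its proper subsets are. Every plan omits an element of every obstruction.

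Suppose first that some obstruction $W$ has at least $2^n$ elements. Label $2^n$ of them by the binary strings of length $n$, and draw a uniform string $w$. Obtain $X_j$ from $W$ by deleting the labelled elements whose first $j$ bits agree with $w$. Given $P$, choose $e\in W\setminus P$. Then $X_{j+1}\subseteq P$ requires that $e$ be labelled and that its bit $j+1$ equal $w_{j+1}$. This gives (11).

Now suppose that every obstruction has fewer than $2^n$ elements. Start from $Y_0=\emptyset$. Given a scenario $Y_i$ of positive rank, let

$$K=\{e:\ Y_i+e\in\mathcal U,\ q(Y_i+e)\ge q(Y_i)-1\}\supseteq Y_i.$$

If $K$ were a scenario, proposing it in (6) would give $q(Y_i)\le q(Y_i)-1$. So $K$ contains an obstruction. Draw $e$ uniformly from this obstruction and set $Y_{i+1}=Y_i+e$.

The rank falls by at most one per step, so we can make $n2^n$ steps. At each step, a fixed plan contains the drawn event with conditional probability at most $1-2^{-n}$. Since $(1-2^{-n})^{2^n}\le1/2$, the chain $X_j=Y_{j2^n}$ satisfies (11). ∎

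On such a chain, a user must choose a stage between what it has suffered and what it has seen. This is a form of the interior point problem of [22]. As in [14], we use Ramsey's theorem to show that the choice cannot be stable.

**Theorem 4** *For all integers $r\ge0$ and $M\ge1$ there is a number $Q$ such that every uncertainty set of rank at least $Q$ has $\alpha_r(\mathcal U)\ge M/(4r+2)$.*

*Proof* By Ramsey's theorem, choose $n$ so that every colouring of the $(3r+3)$-subsets of $\{0,\dots,n-1\}$ with $2r+1$ colours has a monochromatic set of size $3(r+M)$. Let $Q=n2^n$. Take the chain of Lemma 4 and a grid rule of overlap $\alpha$. The scenario will always be $X_n$.

For a tuple $\boldsymbol t=(t_0<\dots<t_r)$ in $\{0,\dots,n-1\}$, consider the random grid user

$$d^{\boldsymbol t}(e)=\min\big(\{i:e\in X_{t_i}\}\cup\{r+1\}\big).$$

Draw a plan $P$ from this user's distribution and put $\tau(P)=\max\{j:X_j\subseteq P\}$. Let $\mu_{\boldsymbol t}$ be the law of $\tau(P)$, over both the chain and the draw.

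The plan contains $X_{t_0}$. The user and its view $X_{t_r}$ are determined by $X_0,\dots,X_{t_r}$. So (11) gives

$$\mu_{\boldsymbol t}([t_0,t_r])\ge\tfrac12.\tag{12}$$

Suppose the tuples $\boldsymbol t^1,\dots,\boldsymbol t^M$ agree outside one coordinate $i$. For every realization of the chain and every event $e$, the values $d^{\boldsymbol t^k}(e)$ are either all equal or all in $\{i,i+1\}$. These users therefore lie in one junction. Disjoint sets $I_1,\dots,I_M$ of indices define disjoint sets of plans $\{P:\tau(P)\in I_k\}$. Applying (3) and taking expectations gives

$$\sum_{k=1}^M\mu_{\boldsymbol t^k}(I_k)\le\alpha.\tag{13}$$

Write a $(3r+3)$-subset as

$$u_0<t_0<v_0<u_1<t_1<v_1<\dots<u_r<t_r<v_r.$$

The $r+1$ *windows* $[u_i,v_i]$ and the $r$ *gaps* $(v_i,u_{i+1})$ cover $[t_0,t_r]$. By (12), one of these $2r+1$ regions has $\mu_{\boldsymbol t}$-mass at least $1/(4r+2)$. Colour the subset by the position of the first such region, and take a monochromatic set of size $3(r+M)$.

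If its colour is window $i$, choose $M$ subsets of it that differ only in the triple $(u_i,t_i,v_i)$, using $M$ consecutive disjoint triples. If its colour is gap $i$, choose $M$ subsets that differ only in the pair $(v_i,u_{i+1})$, using $M$ consecutive disjoint pairs. The set is large enough in both cases.

The resulting tuples $\boldsymbol t^k$ agree outside at most one coordinate. The regions selected by the colour are disjoint, and each has mass at least $1/(4r+2)$ under its own $\mu_{\boldsymbol t^k}$. Now (13) gives $\alpha\ge M/(4r+2)$, and Theorem 1 completes the proof. ∎

We can now state the characterization.

**Theorem 5** *Let $\mathfrak U$ be a nonempty class of uncertainty sets, of rank $q$.*

1. *If $q=0$, then $\alpha_r(\mathfrak U)=1$ for all $r\ge0$.*
2. *If $1\le q<\infty$, then for all $r\ge2^q-2$,*
$$1+\frac1{2r+2}\ \le\ \alpha_r(\mathfrak U)\ \le\ 1+\frac{2^q-1}{r+3-2^q}.$$
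3. *If $q=\infty$, then $\alpha_r(\mathfrak U)=\infty$ for all $r\ge0$.*

*Proof* Theorems 2 and 4 give everything except the lower bound in part 2. For that bound, take a member of $\mathfrak U$ with distinct maximal scenarios $A$ and $B$, and a grid rule of overlap $\alpha$.

The user $d\equiv r+1$ sees nothing, so its distribution is fixed. We may assume that it gives the plan $A$ probability at most $1/2$. In scenario $A$, consider the users $d^0,\dots,d^{r+1}$, where $d^i$ equals $i$ on $A$ and $r+1$ elsewhere. By maximality, $d^0$ gives $A$ probability one. Consecutive users are adjacent, so (4) yields $(r+1)(\alpha-1)\ge1/2$. ∎

## 3 Robust Multipath Rate Control under D-norm Uncertainty

### 3.1 Performance-Robustness-Distributiveness Tradeoff

In the D-norm model of [1,2], robustness is measured by an integer budget $\Gamma\ge1$. We impose one budget on the whole network. Let $\mathfrak D_\Gamma$ be the class of uncertainty sets $\{F\subseteq E:|F|\le\Gamma\}$, over all finite $E$. For this class the three quantities are related by an exact formula.

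**Algorithm 2** *(Local recovery under a budget, executed by user $s$)*

1. *Forward the names of all known events for $r$ rounds.*
2. *For each known event $e$, set $\theta_s(e)=1-d_s(e)/(r+1)$.*
3. *Let $\lambda_s^F$ be the distribution of the set that contains each known event $e$ independently with probability $\theta_s(e)$. Route according to (5).*

**Theorem 6** *For all $\Gamma\ge1$ and $r\ge0$,*

$$\alpha_r(\mathfrak D_\Gamma)=\Big(\frac{r+2}{r+1}\Big)^{\Gamma},\tag{14}$$

*and Algorithm 2 achieves this factor on every network.*

*Proof* Put $\theta_s(e)=0$ for events of $F$ outside the view of $s$. Events of $F\cap E_s$ have $\theta_s(e)=1$, so the algorithm defines a rule. Within a junction $J$, each $\theta_s(e)$ varies by at most $1/(r+1)$. Hence

$$\sum_{P\subseteq F}\max_{s\in J}\lambda_s^F(P)\le\prod_{e\in F}\Big(\max_{s\in J}\theta_s(e)+\max_{s\in J}\big(1-\theta_s(e)\big)\Big)\le\Big(\frac{r+2}{r+1}\Big)^{\Gamma}.$$

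The lower bound is a discrete volume count, similar in spirit to the bounds on rounding schemes in [23]. Let $E$ consist of $\Gamma$ groups of $N$ events. Let $F$ contain one event from each group, chosen uniformly and independently. Take a grid rule of overlap $\alpha$, and consider only users $d$ and cube corners $b$ that are constant on each group. We index them by $\{0,\dots,r+1\}^\Gamma$ and $\{0,\dots,r\}^\Gamma$.

For a plan $P$, let $A(P)$ be the set of groups in which $P$ contains the event of $F$. Call $P$ *lucky* for $d$ if $d_i=r+1$ for some $i\in A(P)$. User $d$ sees nothing of such groups, and a plan has at most $\Gamma$ events. So the expected mass that $d$ puts on lucky plans is at most $\Gamma/N$.

Fix $F$ and $P$. Suppose that $\lambda_d^F(P)>0$ and that $P$ is not lucky for $d$. Then $d_i\le r$ for $i\in A(P)$, and the support condition gives $d_i\ge1$ for $i\notin A(P)$. Define $b_i=d_i$ on $A(P)$ and $b_i=d_i-1$ elsewhere. Then $b\in\{0,\dots,r\}^\Gamma$, and the cube at $b$ contains $d$. For fixed $F$ and $P$, the map $d\mapsto b$ is injective.

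The total mass on plans that are not lucky, summed over all these users, is therefore at most the sum of (3) over the $(r+1)^\Gamma$ cubes. Taking expectations gives

$$(r+2)^\Gamma(1-\Gamma/N)\le(r+1)^\Gamma\alpha.$$

Let $N\to\infty$ and apply Theorem 1. ∎

**Comment 2** *Without messages the loss is $2^\Gamma$, and with $\Gamma-1$ rounds it is below $\mathrm e$. For $0<\epsilon\le1/2$, a loss of $1+\epsilon$ takes $\Theta(\Gamma/\epsilon)$ rounds.*

### 3.2 Tradeoff for Single-Link Failures

An event in Theorem 6 may destroy links that are far apart, as a software fault does. If each event destroys at most one link, the dependence on $\Gamma$ improves exponentially. Let $\alpha_r^{\rm link}(\Gamma)$ be defined like $\alpha_r(\mathfrak D_\Gamma)$, but over such networks only.

The upper bound below uses exponential weights around the failures. It is a fractional form of the clustering in [24], and, as in [25], only the number of centres enters the estimate.

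**Theorem 7** *For every $\Gamma\ge1$ we have $\alpha_0^{\rm link}(\Gamma)=2^\Gamma$. There is an absolute constant $c>0$ such that, for all $\Gamma\ge1$ and $r\ge1$,*

$$(\Gamma+1)^{c/r}\le\alpha_r^{\rm link}(\Gamma)\le(\Gamma+1)^{4/r}.\tag{15}$$

*Proof* The case $r=0$ follows from Theorems 1 and 6 and Proposition 1(c). Let $r\ge1$.

*Upper bound.* Put $\rho=\lceil r/2\rceil$ and $\beta=(\Gamma+1)^{1/\rho}$. For $e\in F$, define

$$w_s(e)=\beta^{\max(\rho-d_s(e),\,0)}-1,\qquad P_e=\bigcup_{s':\,d_{s'}(e)<\rho}(F\cap E_{s'}).$$

Let $W_s=\sum_{e\in F}w_s(e)$. User $s$ gives weight $w_s(e)/\max(\Gamma,W_s)$ to $P_e$ for each $e\in F$, and the remaining weight to the empty plan.

Suppose $w_s(e)>0$. Then $P_e\supseteq F\cap E_s$. The users of the link destroyed by $e$ are pairwise adjacent, so every $s'$ in the union is within distance $2\rho-1\le r$ of $s$. Thus $s$ can compute $P_e$. If $F\cap E_s\ne\emptyset$, then $W_s\ge\Gamma$ and the empty plan is not used. So this is an $r$-round rule.

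Fix a junction $J$. Let $a_e=\min_{s\in J}w_s(e)$, $A=\sum_{e\in F} a_e$ and $Z=\max(\Gamma,A)$. For $s\in J$ we have $w_s(e)\le\beta a_e+\beta-1$ and $W_s\ge A$. The weight given for $e$ is thus at most $(\beta a_e+\beta-1)/Z$, and the remaining weight is at most $1-A/Z$. Coinciding plans can only lower the overlap, which is therefore at most

$$1+(\beta-1)\frac{A+\Gamma}{Z}\le2\beta-1\le\beta^2\le(\Gamma+1)^{4/r}.$$

*Lower bound.* Let $\Delta\ge4$ and $m\ge1$ be integers with $\Delta^{3m}\le\Gamma$, and put $z=\lceil(r+2)/m\rceil-1$. We claim that

$$\alpha_r^{\rm link}(\Gamma)\ge\frac{z+1}{z+2/\Delta}.\tag{16}$$

Take a $\Delta$-regular bipartite graph $H$ of girth at least $2m+1$ with at most $\Gamma$ left vertices. In $H_z$, give each left vertex $N$ events of its own, attached to the segments at that vertex. Proposition 1(c) applies to this skeleton. Take an $r$-round rule of overlap $\alpha$. Let $F$ contain one event at each left vertex, chosen uniformly and independently.

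Let $h$ have left endpoint $v$. Since $r+1<m(z+1)$, user $(h,0)$ sees no event at distance $m$ or more from $v$ in $H$. Let $\mu_h$ be the restriction of $\lambda^F_{(h,0)}$ to the plans that contain no event of $F$ at such a distance. The expected mass removed is at most $\Gamma/N$. Fix an $F$ for which the average mass removed is at most $\Gamma/N$.

If $\mu_h(P)$ and $\mu_{h'}(P)$ are both positive, then $P$ contains the event of $F$ at the left endpoint of $h'$. That endpoint is therefore at distance less than $m$ from $v$. So the edges that use $P$ lie in a ball of radius $m$, which is a tree because $H$ is bipartite with girth above $2m$. Lemma 3 with $\gamma=\Gamma/N$ proves (16) as $N\to\infty$.

It remains to choose the parameters.

- If $\Gamma\ge64^{r+2}$, take $m=r+2$ and $\Delta=\lfloor\Gamma^{1/(3m)}\rfloor$. Then $z=0$, and (16) gives at least $\Delta/2\ge(\Delta+1)^{1/3}\ge\Gamma^{1/(27r)}$.
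- If $64\le\Gamma<64^{r+2}$, take $\Delta=4$ and $m=\lfloor\log_{64}\Gamma\rfloor$. The logarithm of the right side of (16) is at least $1/(2z+2)\ge m/(4r+8)$.
- If $\Gamma<64$, take a path of $r+2$ users, with consecutive pairs as junctions. Attach $N$ events to the first user and let a uniformly chosen one occur. The last user sees nothing, so its plan contains this event with probability at most $\Gamma/N$. By (4) and Proposition 1(c), letting $N\to\infty$ gives $\alpha_r^{\rm link}(\Gamma)\ge1+1/(r+1)$.

In each case $\ln\alpha_r^{\rm link}(\Gamma)\ge c\ln(\Gamma+1)/r$ for an absolute constant $c>0$. ∎

**Comment 3** *For single-link failures and $0<\epsilon\le1/2$, a loss of $1+\epsilon$ takes $\Theta(\epsilon^{-1}\log(\Gamma+1))$ rounds. Each user mixes at most $\Gamma+1$ plans. These need not be stored, since all users can obtain them by running the same deterministic solver on (1).*

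## 4 Conclusions

In the model studied here, a class of coupled uncertainty sets allows near-optimal local recovery on all networks exactly when its scenario-generation rank is bounded. For rank at most $q$, the number of rounds needed for any finite guarantee is exactly $\max(0,2^q-2)$ in the worst case. Under a budget of $\Gamma$ events, performance, robustness and distributiveness are related by the exact formula (14), and by (15) when events are single links.

The lower bounds concern uniform scaling of all rates and use very large networks, so particular topologies may do much better. Three questions remain open. The first is the computational cost of the maps in Lemma 2. The second is the constant in the exponent of (15). The third is a characterization for networks restricted to single-link events, where we have shown only that bounded rank is sufficient.
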